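\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\clL}{\mathcal L}
\newcommand{\clJ}{\mathcal J}
\newcommand{\clD}{\mathcal D}
\newcommand{\clN}{\mathcal N}
\newcommand{\fkV}{\mathfrak V}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\Hs}{H_{\rm s}}
\newcommand{\Ha}{H_{\rm a}}
\newcommand{\Ps}{P_{\rm s}}
\newcommand{\Pa}{P_{\rm a}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
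\title[FTH feedbacks without a finite cost condition]{Convergence of finite time-horizon linear-quadratic feedbacks for dissipative systems without a finite cost condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Autonomous linear-quadratic problems in Hilbert space are considered, with finitely many actuators, a Hilbert--Schmidt (e.g., finite-rank) state penalization, and no terminal cost. The dynamics is assumed to be a contraction semigroup, possibly after a bounded feedback. The infinite time-horizon cost may be infinite. It is shown that the finite time-horizon optimal gains obey an explicit bound independent of the horizon. They converge in norm if the generator has compact resolvent, or if the singular unitary part of the dynamics is approximately controllable. For dissipative generators with compact resolvent and no uncontrollable undamped mode, and finite-rank penalization, the gains of all dissipative discretizations consistent with the system and its adjoint converge to the same limit. No uniform stabilizability is required.
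\end{abstract}

\maketitle

\section{Introduction}
This manuscript concerns the limit of finite time-horizon (FTH) optimal controls when the infinite time-horizon (ITH) problem may have no control of finite cost. We consider
\[
\dot y=Ay+Bu,\quad y(0)=z,\qquad \clJ_T=\int_0^T|Qy|^2+|u|^2\rmd t,
\]
with finitely many actuators and a Hilbert--Schmidt operator~$Q$. The FTH optimal control is a feedback $u(t)=-K_{T-t}y(t)$. A particular case of the main result reads as follows.
\begin{quote}
\emph{If $A$ generates a contraction semigroup and has compact resolvent, then the Hilbert--Schmidt norm of~$K_T$ never exceeds that of~$Q$, and $K_T$ converges in norm as $T\to+\infty$.}
\end{quote}
Nothing is assumed here about stabilizability, controllability, or detectability. The full statement, Theorem~\ref{T:main}, also covers unstable systems that a bounded feedback makes dissipative. It allows noncompact resolvents under a controllability condition on the singular spectrum.

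Rodrigues~\cite[Thm.~2.13]{Rod} proved that a sequence of FTH solutions converges weakly to an ITH solution, for a large class of nonlinear systems. That result requires a finite ITH cost for every initial state, and that the ITH value function becomes small along FTH optimal trajectories \cite[Assums.~2.8 and~2.10]{Rod}. The same work draws attention to penalizations of low rank. It also notes that the argument of Lions~\cite[Ch.~III, sect.~6.3]{Lions} rests on a bound for the final states which is unclear beyond stable dynamics. We restrict ourselves to unconstrained linear autonomous problems. In this class the low rank of~$Q$, together with dissipativity, replaces all three requirements.

The finite cost condition underlies the classical linear theory as well~\cite{Gibson79,CurtainZwart}, and exponential estimates use stabilizability and detectability~\cite{GSS,AzmiRod}. These are real restrictions. Finitely many bounded actuators cannot stabilize an undamped wave equation exponentially~\cite{Gibson80}, and the cost can be infinite for generic~$z$ even if $Q$ has rank one (section~\ref{sS:transport}). Unbounded Riccati solutions~\cite{DaPratoDelfour,OpmeerStaffans} describe the problem on the subspace of states of finite cost. Under weak observability inequalities, turnpike estimates hold for smoother data~\cite{HanZuazua}. We are not aware of an earlier result giving, in the present generality, a bounded limit gain and convergence for every initial state.

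The same difficulty arises in numerical approximation. Convergence theorems for discretized algebraic Riccati equations assume that the discrete systems are stabilizable uniformly in the mesh~\cite{Gibson79,BanKunisch}, or a uniform version of strong stabilizability~\cite{OCI}. Either way the Riccati matrices stay bounded. Standard schemes for waves may lack this uniformity, which has led to modified schemes and numerical viscosity~\cite{BanksItoWang,RTT}. Theorem~\ref{T:approx} shows that it is not needed for convergence of the gains. There, $A$ is dissipative with compact resolvent, no undamped mode is uncontrollable, $Q$ has finite rank, and the scheme is dissipative and consistent with the system and its adjoint. The Riccati matrices may diverge.

The proofs start from an exact identity: the FTH optimal response to an impulse is all-pass (Lemma~\ref{L:allpass}). For $T=+\infty$ this is Kalman's return difference identity~\cite{Kalman}. For finite~$T$ it is the counterpart of the whiteness of innovations in fast filtering~\cite{Kailath,Lindquist}, and of the unitarity of the $SU(2)$ nonlinear Fourier transform~\cite{AMT}. For matrices, the bound on the gain also follows by taking the trace of the Riccati equation. The main work lies in the convergence. Our argument at eigenvalues is modeled on a criterion of Freud for orthogonal polynomials~\cite{Freud}. On the singular spectrum we use almost invariant projections of the kind studied by Voiculescu~\cite{Voiculescu}.

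\bigskip\noindent
{\bf Contents and notation.}
Section~\ref{S:ocp} contains the main result and its proof, and section~\ref{S:approx} treats discretizations. The role of the assumptions is examined in section~\ref{S:remarks}. Examples follow in section~\ref{S:examples} and final comments in section~\ref{S:final}.

\medskip
Hilbert spaces are separable and complex; real systems are covered by complexification. Scalar products $(\cdot,\cdot)$ are linear in the first entry, and $|\cdot|$ is the associated norm. The operator, Hilbert--Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and~$\|\cdot\|_1$. We set $\bbR_0\coloneqq(0,+\infty)$ and write $\widehat\varphi(s)\coloneqq\int_0^\infty\rme^{-st}\varphi(t)\rmd t$. The Hardy space $\mathbf H^2$ of the right half-plane is normed by $|\widehat\varphi|_{\mathbf H^2}=|\varphi|_{L^2(\bbR_0)}$.

\section{Optimal control problems}\label{S:ocp}

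\subsection{General setting}
Let $H$ and $Y$ be Hilbert spaces, let $A$ generate a $C_0$-semigroup on~$H$, and let $B\in\clL(\bbC^M,H)$ and $Q\in\clL(H,Y)$. A \emph{trajectory from~$z$} is a pair $(y,u)$, where $u$ is locally square integrable and $y$ is the mild solution of
\[
\dot y=Ay+Bu,\qquad y(0)=z\in H.
\]
Its \emph{signal} is the function $(Qy,u)$, with values in $Z\coloneqq Y\times\bbC^M$. For $0<T\le+\infty$ we put
\[
\clJ_T(z,u)\coloneqq|(Qy,u)|_{L^2((0,T),Z)}^2.
\]

\begin{problem}\label{Pb}
Given $z$ and $T$, minimize $\clJ_T(z,u)$ over $u\in L^2((0,T),\bbC^M)$.
\end{problem}

We recall the classical FTH theory~\cite[sect.~6.1]{CurtainZwart}. There are bounded operators $\Pi_T\ge0$, strongly continuous in~$T$, with $\Pi_0=0$ and the following property. If
\[
\fkV_T(z)\coloneqq(\Pi_Tz,z),\qquad K_T\coloneqq B^*\Pi_T,
\]
then every trajectory from~$z$ satisfies, for $0\le\tau\le T<+\infty$,
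\begin{equation}\label{dpp}
\clJ_\tau(z,u)+\fkV_{T-\tau}(y(\tau))=\fkV_T(z)+\int_0^\tau|u(t)+K_{T-t}y(t)|^2\rmd t.
\end{equation}
Thus Problem~\ref{Pb} has a unique solution $(y_T^z,u_T^z)$, given by $u(t)=-K_{T-t}y(t)$. The optimal cost $\fkV_T(z)$ is nondecreasing in~$T$. Polarizing~\eqref{dpp} with $\tau=T$ gives, for every trajectory $(y,u)$ from any $x\in H$,
\begin{equation}\label{orth}
\int_0^T\bigl((Qy,u),(Qy_T^z,u_T^z)\bigr)_Z\rmd t=(x,\Pi_Tz).
\end{equation}
We write
\[
\fkV_\infty\coloneqq\sup_{T>0}\fkV_T,\qquad \clD\coloneqq\{z\in H\mid\fkV_\infty(z)<+\infty\}.
\]
The set $\clD$ is a linear subspace, which need not be closed or dense.

\begin{assumption}\label{A:diss}
The operator $Q$ is Hilbert--Schmidt, and there is $F\in\clL(H,\bbC^M)$ such that $A-BF$ generates a contraction semigroup~$S$.
\end{assumption}

Problem~\ref{Pb} does not involve the scalar product of~$H$. Hence it suffices to have Assumption~\ref{A:diss} for an equivalent one. We define
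\[
C\colon H\to Z,\quad Cz\coloneqq(Qz,-Fz),\qquad D\colon\bbC^M\to Z,\quad Dv\coloneqq(0,v).
\]
The feedback $u=-Fy$ produces the signal $CS(\cdot)z$. Moreover, $D^*C=-F$.

We use the following facts from dilation theory~\cite[Chs.~I--III]{NagyFoias}. There is a unitary group $W(t)=\int_\bbR\rme^{\rmi\omega t}\rmd E(\omega)$ on a Hilbert space containing~$H$ such that $S(t)=P_HW(t)|_H$ for $t\ge0$, where $P_H$ is the orthogonal projection onto~$H$. The semigroup is the orthogonal sum of a unitary part and a completely nonunitary part. The minimal dilation of the latter has absolutely continuous spectral measure. Taking $W$ minimal, we obtain a decomposition
\[
H=\Hs\oplus\Ha
\]
reducing~$S$, with projections $\Ps$ and~$\Pa$. On~$\Hs$ the semigroup is unitary, equals~$W$, and has singular spectral measure (eigenvalues included). For $x\in\Ha$ the measure $(E(\cdot)x,x)$ is absolutely continuous.

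By the Riemann--Lebesgue lemma, $S(t)$ and $S(t)^*$ tend weakly to zero on~$\Ha$. If the resolvent is compact, orbits are relatively compact, so this convergence is strong. In that case $\Hs$ has an orthonormal basis of eigenvectors.

\begin{assumption}\label{A:sing}
At least one of the following holds.
\begin{enumerate}[label={\rm(\alph*)}]
\item The operator $A$ has compact resolvent.
\item If $w\in\Hs$ and $B^*S(t)w=0$ for all $t\ge0$, then $w=0$.
\end{enumerate}
\end{assumption}

Condition~(b) expresses approximate controllability of the part in~$\Hs$. It is void if $\Hs=\{0\}$. We can now state the main result.

\begin{theorem}\label{T:main}
Under Assumption~\ref{A:diss},
\begin{equation}\label{bound}
\|K_T-F\|_2^2\le\|Q\|_2^2+\|F\|_2^2\qquad\text{for all }T>0.
\end{equation}
If Assumption~\ref{A:sing} also holds, there is $K\in\clL(H,\bbC^M)$ such that
\[
\lim_{T\to+\infty}\|K_T-K\|_2=0.
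\]
In case~{\rm(b)} we have, in addition,
\begin{equation}\label{sumrule}
\|(K-F)\Ps\|_2=\|C\Ps\|_2.
\end{equation}
\end{theorem}

The next statement says in which sense the limit solves the ITH problem.

\begin{corollary}\label{C:limit}
Let Assumptions~\ref{A:diss} and~\ref{A:sing} hold. For $z\in H$, let $(y_\infty^z,u_\infty^z)$ be the trajectory from~$z$ given by $u=-Ky$.
\begin{enumerate}[label={\rm(\roman*)}]
\item As $T\to+\infty$, $(y_T^z,u_T^z)\to(y_\infty^z,u_\infty^z)$ uniformly for bounded $t$ and bounded~$z$.
\item For every trajectory $(y,u)$ from~$z$ and every $\tau>0$,
\begin{equation}\label{regret}
\lim_{T\to+\infty}\bigl(\clJ_\tau(z,u)+\fkV_{T-\tau}(y(\tau))-\fkV_T(z)\bigr)=\int_0^\tau|u+Ky|^2\rmd t.
\end{equation}
Hence $u_\infty^z$ is the only control for which this limit vanishes for all~$\tau$.
\item We have $\clJ_\infty(z,u_\infty^z)=\fkV_\infty(z)=\inf_u\clJ_\infty(z,u)$. If $z\in\clD$, then $u_\infty^z$ is the unique minimizer.
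\item In case~{\rm(b)}, $\clJ_\tau(z,u_\infty^z)=o(\tau)$ as $\tau\to+\infty$, for every $z\in H$.
\end{enumerate}
\end{corollary}

In the terminology of~\cite{HammondMirrlees}, item~(ii) says that $u_\infty^z$ is the unique \emph{agreeable} control. This notion of optimality remains meaningful when all costs are infinite.

\subsection{The optimal response to an impulse}
Define $g_T\colon\bbR_0\to\clL(\bbC^M,Z)$ by
\[
g_T(t)v\coloneqq\bigl(Qy_T^{Bv}(t),u_T^{Bv}(t)\bigr)\quad\text{for }t\le T,\qquad g_T(t)\coloneqq0\quad\text{for }t>T,
\]
and put $\Theta_T(s)\coloneqq D+\widehat g_T(s)$. Taking $z=Bv$ in~\eqref{orth}, we find
\begin{equation}\label{gain}
K_Tx=\int_0^Tg_T(t)^*(Qy(t),u(t))\rmd t\qquad\text{for every trajectory $(y,u)$ from }x.
\end{equation}
The following lemma does not use Assumptions~\ref{A:diss} and~\ref{A:sing}.

\begin{lemma}\label{L:allpass}
For all $T>0$ and $\omega\in\bbR$, the map $\Theta_T(\rmi\omega)\colon\bbC^M\to Z$ is an isometry. Consequently, $\|\Theta_T(s)\|\le1$ for $\re s\ge0$.
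\end{lemma}

\begin{proof}
Let $0<\tau<T$ and $v,v'\in\bbC^M$. The function $g_T(\tau+\cdot)v$ is the optimal signal from $y_T^{Bv}(\tau)$ for the horizon $T-\tau$. On $(0,T-\tau)$, the function $g_Tv'$ is the signal of a trajectory from~$Bv'$. By~\eqref{orth},
\[
\int_0^{T-\tau}\bigl(g_T(t)v',g_T(t+\tau)v\bigr)\rmd t
=\bigl(Bv',\Pi_{T-\tau}y_T^{Bv}(\tau)\bigr)
=-\bigl(v',u_T^{Bv}(\tau)\bigr)
=-\bigl(Dv',g_T(\tau)v\bigr).
\]
Hence the matrix
\[
\rho(\tau)\coloneqq g_T(\tau)^*D+\int_0^\infty g_T(t+\tau)^*g_T(t)\rmd t
\]
vanishes for $0<\tau<T$. It vanishes trivially for $\tau>T$. Expanding the product,
\[
\Theta_T(\rmi\omega)^*\Theta_T(\rmi\omega)=D^*D+\int_0^\infty\bigl(\rme^{\rmi\omega\tau}\rho(\tau)+\rme^{-\rmi\omega\tau}\rho(\tau)^*\bigr)\rmd\tau=\mathbf1.
\]
The last claim follows from the maximum principle, since $\Theta_T$ is bounded and analytic in the half-plane.
\end{proof}

The next lemma is a form of von Neumann's inequality. It holds for any contraction semigroup~$S$, with spectral measure~$E$ as above.

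\begin{lemma}\label{L:calc}
Let $X\colon H\to Z'$ be a Hilbert--Schmidt operator into a Hilbert space~$Z'$. Define the measure $\sigma_X(\Delta)\coloneqq\|E(\Delta)X^*\|_2^2$, of total mass $\|X\|_2^2$. For $D_0\in\clL(\bbC^M,Z')$ and $\varphi\in L^1(\bbR_0,\clL(\bbC^M,Z'))$,
\[
\Bigl\|D_0^*X+\int_0^\infty\varphi(t)^*XS(t)\rmd t\Bigr\|_2^2\le\int_\bbR\|D_0+\widehat\varphi(\rmi\omega)\|^2\rmd\sigma_X(\omega).
\]
\end{lemma}

\begin{proof}
For a simple function $\Phi=\sum_k1_{\Delta_k}\Phi_k$ with disjoint sets~$\Delta_k$, put $\Lambda\Phi\coloneqq\sum_kE(\Delta_k)X^*\Phi_k$. The summands have orthogonal ranges, so
\[
\|\Lambda\Phi\|_2^2\le\int_\bbR\|\Phi\|^2\rmd\sigma_X.
\]
Extend $\Lambda$ by continuity to~$L^2(\sigma_X)$. It maps $\omega\mapsto\rme^{-\rmi\omega t}\Phi_0$ to $W(-t)X^*\Phi_0$. Integrating in~$t$, we get for $\Phi(\omega)=D_0+\widehat\varphi(\rmi\omega)$ that
\[
P_H\Lambda\Phi=X^*D_0+\int_0^\infty S(t)^*X^*\varphi(t)\rmd t.
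\]
This is the adjoint of the operator in the statement.
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}\label{sS:proof}
Steps~1--3 use only Assumption~\ref{A:diss}.

\medskip\noindent
\emph{Step 1: the bound.}
With the feedback $u=-Fy$, formula~\eqref{gain} becomes
\begin{equation}\label{gainS}
K_T-F=D^*C+\int_0^\infty g_T(t)^*CS(t)\rmd t.
\end{equation}
The projections $\Ps$ and $\Pa$ commute with~$S$. Lemmas~\ref{L:allpass} and~\ref{L:calc}, with $X=C$, $X=C\Ps$, and $X=C\Pa$, give respectively~\eqref{bound} and
\begin{align}
\|(K_T-F)\Ps\|_2&\le\|C\Ps\|_2,\label{bounds}\\
\|(K_T-K_{T'})\Pa\|_2^2&\le\int_\bbR\|\Theta_T(\rmi\omega)-\Theta_{T'}(\rmi\omega)\|^2\rmd\sigma_{C\Pa}(\omega).\label{bounda}
\end{align}

\medskip\noindent
\emph{Step 2: states of finite cost.}
Since $\fkV_T(Bv)=(K_TBv,v)$ is bounded in~$T$, the range of~$B$ lies in~$\clD$. With $u=-Fy$, identity~\eqref{dpp} reads
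\begin{equation}\label{free}
\fkV_{T-\tau}(S(\tau)z)=\fkV_T(z)+\int_0^\tau|(K_{T-t}-F)S(t)z|^2-|CS(t)z|^2\rmd t.
\end{equation}
Together with~\eqref{bound}, this shows that $\clD$ is invariant under~$S$.

For $x\in\clD$, the number $(K_Tx,v)=(\Pi_Tx,Bv)$ converges, by polarization in~$\clD$. We also have $\fkV_T(z)\le T\|C\|^2|z|^2$ for all~$z$. Using this, \eqref{bound}, and density, we conclude that
\begin{equation}\label{Dbar}
K_Tx\text{ converges}\quad\text{and}\quad\fkV_T(x)=o(T),\qquad\text{for all }x\in\overline\clD.
\end{equation}

\medskip\noindent
\emph{Step 3: convergence on~$\Ha$.}
For $T<T'$, identity~\eqref{orth} gives $(g_{T'}v,g_Tv)_{L^2}=\fkV_T(Bv)$. Therefore
\[
|g_{T'}v-g_Tv|_{L^2(\bbR_0,Z)}^2=\fkV_{T'}(Bv)-\fkV_T(Bv).
\]
As $Bv\in\clD$, the functions $g_T$ converge in~$L^2(\bbR_0)$ to some~$g_\infty$. By Plancherel's theorem, the integrand in~\eqref{bounda} tends to zero in Lebesgue measure as $T,T'\to+\infty$. It is bounded by~$4$, and $\sigma_{C\Pa}$ is finite and absolutely continuous. Hence $K_T\Pa$ converges in norm.

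\medskip\noindent
\emph{Step 4: case~{\rm(a)}.}
We first remove the unobservable states. Let
\[
\clN\coloneqq\{z\in H\mid Q\rme^{tA}z=0\text{ for all }t\ge0\},
\]
and let $P$ be the orthogonal projection onto~$\clN^\perp$. The subspace $\clN$ is invariant and contained in~$\ker Q$. Thus $Py$ solves a system in~$\clN^\perp$ with semigroup $P\rme^{tA}$, input operator~$PB$, and the same signal. Its gains $K_T'$ satisfy $K_T=K_T'P$. The adjoint of its generator~$A'$ is the part of~$A^*$ in~$\clN^\perp$. So $A'$ has compact resolvent and, with $F'\coloneqq F|_{\clN^\perp}$,
\[
\re\bigl((A'-PBF')^*w,w\bigr)=\re\bigl((A-BF)^*w,w\bigr)\le0
\]
on the domain of that adjoint. The reduced system therefore satisfies Assumption~\ref{A:diss} and~(a). We may thus assume that $\clN=\{0\}$.

Fix $\omega\in\bbR$. We claim that $\Theta_T(\rmi\omega)$ converges. Let $A_0$ be the generator of $S|_{\overline\clD}$. It has compact resolvent, so the map
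\[
\mathrm D(A_0)\times\bbC^M\to\overline\clD,\qquad(x,v)\mapsto(\rmi\omega-A_0)x-Bv,
\]
is Fredholm of index~$M$. Its kernel has dimension at least~$M$. Each $(x,v)$ in the kernel gives a trajectory
\[
y(t)=\rme^{\rmi\omega t}x,\qquad u(t)=\rme^{\rmi\omega t}(v-Fx),
\]
with signal $\rme^{\rmi\omega t}\zeta$, where $\zeta\coloneqq Cx+Dv$. If $\zeta=0$, then $x\in\clN$, and so $x=0$ and $v=0$. Hence these vectors~$\zeta$ form a space $Z_\omega$ of dimension at least~$M$.

For such a trajectory, \eqref{gain} gives
\[
\Theta_T(\rmi\omega)^*\zeta=u(0)+K_Tx.
\]
By~\eqref{Dbar} this converges to a limit, which we call $L\zeta\in\bbC^M$. Next, \eqref{dpp} with $\tau=T$ reads
\[
T|\zeta|^2=\fkV_T(x)+\int_0^T|\Theta_t(\rmi\omega)^*\zeta|^2\rmd t.
\]
Dividing by~$T$ and using~\eqref{Dbar}, we obtain $|L\zeta|=|\zeta|$. Thus $L\colon Z_\omega\to\bbC^M$ is an isometry. It is onto because $\dim Z_\omega\ge M$. By Lemma~\ref{L:allpass},
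\[
|\Theta_T(\rmi\omega)L\zeta-\zeta|^2=2|\zeta|^2-2\re\bigl(L\zeta,\Theta_T(\rmi\omega)^*\zeta\bigr)\longrightarrow0.
\]
This proves the claim:
\begin{equation}\label{pointwise}
\Theta_T(\rmi\omega)\longrightarrow L^{-1},\quad\text{an isometry of $\bbC^M$ onto }Z_\omega.
\end{equation}

Take an orthonormal basis $(e_j)$ of~$\Hs$ with $S(t)e_j=\rme^{\rmi\omega_jt}e_j$. By~\eqref{gainS},
\[
(K_T-F)e_j=\Theta_T(\rmi\omega_j)^*Ce_j.
\]
Since $\sum_j|Ce_j|^2<+\infty$, dominated convergence shows that $K_T\Ps$ converges in norm. With Step~3, this settles case~(a).

\medskip\noindent
\emph{Step 5: case~{\rm(b)}, convergence at each state.}
We use the theorem of F.~and M.~Riesz~\cite{Koosis}: a finite complex measure on~$\bbR$ whose Fourier transform vanishes on a half-line is absolutely continuous.

Let $w\perp\clD$. By Step~2, $(S(t)Bv,w)=0$ for all $t\ge0$ and all~$v$. Hence the measure $(E(\cdot)Bv,w)$ is absolutely continuous. Its singular part $(E(\cdot)Bv,\Ps w)$ therefore vanishes. It follows that $B^*S(t)\Ps w=0$ for all~$t\ge0$, and (b) gives $\Ps w=0$. We have shown that
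\begin{equation}\label{HsD}
\Hs\subseteq\overline\clD.
\end{equation}
By~\eqref{Dbar} and Step~3, there is a bounded operator~$K$ such that $K_Tz\to Kz$ for every $z\in H$.

\medskip\noindent
\emph{Step 6: case~{\rm(b)}, convergence in norm.}
It suffices to prove that
\begin{equation}\label{reverse}
\|(K-F)\Ps\|_2\ge\|C\Ps\|_2.
\end{equation}
Indeed, $(K_T-F)\Ps$ converges weakly in the Hilbert space of Hilbert--Schmidt operators. Then \eqref{bounds} and~\eqref{reverse} give both norm convergence and~\eqref{sumrule}.

Let $U\coloneqq S(1)|_{\Hs}$. This is a unitary operator whose spectral measure $E_U$ on the circle is singular. There are finite-rank orthogonal projections $P_n$ in~$\Hs$ such that
\begin{equation}\label{proj}
P_n\to\mathbf1\text{ strongly},\qquad\|UP_nU^*-P_n\|_1\to0.
\end{equation}
To construct them, fix a dense sequence $(x_i)$ in~$\Hs$. By singularity, there are finitely many disjoint arcs~$I_j$, of total length at most~$n^{-2}$, with $|x_i-E_U(\bigcup_jI_j)x_i|\le\frac1n$ for $i\le n$. Let $P_{n,j}$ project onto the span of $E_U(I_j)x_1,\dots,E_U(I_j)x_n$, and put $P_n\coloneqq\sum_jP_{n,j}$. Then $|x_i-P_nx_i|\le\frac1n$ for $i\le n$. On the range of $E_U(I_j)$, the operator $U$ differs from a scalar by at most the length~$|I_j|$. Hence
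\[
\|UP_n-P_nU\|_1\le\sum_j2n|I_j|\le\tfrac2n,
\]
which gives~\eqref{proj}.

Next, let $T\to+\infty$ in~\eqref{free} with $\tau=1$. For $z\in\clD$ we obtain
\[
\fkV_\infty(S(1)z)=\fkV_\infty(z)+(\Gamma z,z),\qquad
\Gamma\coloneqq\int_0^1S(t)^*\bigl((K-F)^*(K-F)-C^*C\bigr)S(t)\rmd t.
\]
The operator $\Gamma$ is of trace class. As an increasing limit of bounded forms, $\fkV_\infty$ is a closed form with domain~$\clD$; see~\cite{Simon}. Let $\Pi_\infty\ge0$ be the associated self-adjoint operator in~$\overline\clD$. For $\varepsilon>0$, the formula
\[
(\Pi^\varepsilon x,x)\coloneqq\min_{z\in\clD}\bigl(\fkV_\infty(z)+\varepsilon^{-1}|z-x|^2\bigr)
\]
defines a bounded operator~$\Pi^\varepsilon$ on~$H$. The minimum is attained at $z=J_\varepsilon x$, where $J_\varepsilon\coloneqq(\mathbf1+\varepsilon\Pi_\infty)^{-1}P_{\overline\clD}$. The $J_\varepsilon$ are self-adjoint contractions, and they converge strongly to the orthogonal projection $P_{\overline\clD}$ as $\varepsilon\to0$.

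For $x\in\Hs$, use $z=S(1)J_\varepsilon x$ as a competitor at the point~$Ux$. Since $S(1)$ is a contraction,
\[
(\Pi^\varepsilon Ux,Ux)-(\Pi^\varepsilon x,x)\le(\Gamma J_\varepsilon x,J_\varepsilon x).
\]
Sum this over an orthonormal basis of the range of~$P_n$. The sum on the left has modulus at most $\|\Pi^\varepsilon\|\,\|UP_nU^*-P_n\|_1$. Letting $n\to+\infty$ and using~\eqref{proj}, we find $0\le\tr(\Ps J_\varepsilon\Gamma J_\varepsilon\Ps)$. Now let $\varepsilon\to0$ and use~\eqref{HsD}:
\[
0\le\tr(\Ps\Gamma\Ps)=\|(K-F)\Ps\|_2^2-\|C\Ps\|_2^2.
\]
The equality holds because $S$ is unitary on~$\Hs$. This is~\eqref{reverse}, and the proof is complete.\qed

\subsection{Proof of Corollary~\ref{C:limit}}
We have $K_{T-t}\to K$ in norm, uniformly for bounded~$t$. Item~(i) follows from Gronwall's inequality, and item~(ii) from~\eqref{dpp}.

By~(i), $\clJ_\tau(z,u_\infty^z)=\lim_T\clJ_\tau(z,u_T^z)\le\fkV_\infty(z)$ for every~$\tau$. On the other hand, $\fkV_\infty(z)\le\clJ_\infty(z,u)$ for every~$u$. This gives~(iii), where uniqueness comes from strict convexity.

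For~(iv), subtract $(y_\infty^z,u_\infty^z)$ from the trajectory from~$z$ given by $u=-Fy$. The difference is a trajectory from~$0$. By~\eqref{regret}, its cost on $(0,\tau)$ is at most $\int_0^\tau|(K-F)S(t)z|^2\rmd t$. Thus
\[
\clJ_\tau(z,u_\infty^z)^{\frac12}\le|CS(\cdot)z|_{L^2(0,\tau)}+|(K-F)S(\cdot)z|_{L^2(0,\tau)}\le2\sqrt\tau\,\|C\|_2|z|.
\]
If $z\in\Ha$, the middle expression is $o(\sqrt\tau)$, because $S(t)z\to0$ weakly and $C$, $K-F$ are compact. If $z\in\clD$, the left side is bounded, by~(iii). By~\eqref{HsD}, the space $\Ha+\clD$ is dense. The last bound then extends the conclusion to all~$z$.\qed

\section{Approximation of the dynamics}\label{S:approx}
In this section $F=0$ and $Y=\bbC^N$. We show that the horizon may be increased and the discretization refined with no relation between the two.

\begin{theorem}\label{T:approx}
Let $A$ have compact resolvent and generate a contraction semigroup~$S$. Suppose that $B^*e\ne0$ for each eigenvector~$e$ of~$A$ with eigenvalue in~$\rmi\bbR$. Let $A_n$ generate contraction semigroups $S_n$ on~$H$ such that
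\[
S_n(t)z\to S(t)z,\qquad S_n(t)^*z\to S(t)^*z,\qquad\text{for all }t\ge0,\ z\in H.
\]
Let $B_n\to B$ in $\clL(\bbC^M,H)$ and $Q_n\to Q$ in $\clL(H,\bbC^N)$. Then the FTH gains $K_T^n$ of $(A_n,B_n,Q_n)$ satisfy
\[
\|K_T^n-K\|_2\longrightarrow0\qquad\text{as }\min\{n,T\}\to+\infty.
\]
\end{theorem}

A discretization on a finite-dimensional subspace $H_n\subset H$ fits this setting after extension by zero on~$H_n^\perp$. By Theorem~\ref{T:main}, applied in~$H_n$, the limit $K^n\coloneqq\lim_TK_T^n$ exists. It is the gain given by the minimal nonnegative solution of the discretized algebraic Riccati equation, whenever there is one. Theorem~\ref{T:approx} yields $K^n\to K$.

The proof uses the following lemma.

\begin{lemma}\label{L:stable}
Let $S_n$ and $S$ be contraction semigroups with $S_n(t)\to S(t)$ strongly for each~$t$. Let $x_n\to x$, where $S(t)x\to0$ as $t\to+\infty$. Let $\varphi_n,\psi_n\in L^1(\bbR_0)\cap L^2(\bbR_0)$ be scalar functions with a common limit~$\psi$ in~$L^2$, and with $|\widehat\varphi_n|,|\widehat\psi_n|\le c$ on~$\rmi\bbR$. Then
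\[
\int_0^\infty\varphi_n(t)S_n(t)x_n\rmd t-\int_0^\infty\psi_n(t)S(t)x\rmd t\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Fix $\tau>0$ and put $\xi\coloneqq x-W(-\tau)S(\tau)x$. Then $|\xi|^2=|x|^2-|S(\tau)x|^2$. For $t\ge\tau$,
\[
(W(t)\xi,\xi)=(S(t)x,x)-(S(t)x,x)-(S(t+\tau)x,S(\tau)x)+(S(t+\tau)x,S(\tau)x)=0.
\]
Young's inequality for convolutions now gives $|\int_0^\infty\varphi(t)W(t)\xi\rmd t|^2\le2\tau|\varphi|_{L^2}^2|x|^2$ for $\varphi\in L^1\cap L^2$. Applying the spectral theorem to the remainder $x-\xi$, we obtain
\begin{equation}\label{wander}
\Bigl|\int_0^\infty\varphi(t)S(t)x\rmd t\Bigr|\le\sqrt{2\tau}\,|\varphi|_{L^2}|x|+|S(\tau)x|\sup_{\rmi\bbR}|\widehat\varphi|.
\end{equation}
The same holds for $(S_n,x_n)$. For fixed~$m$, the difference in the statement equals
\[
\int_0^\infty(\varphi_n-\psi_m)S_nx_n\rmd t+\int_0^\infty\psi_m(S_nx_n-Sx)\rmd t+\int_0^\infty(\psi_m-\psi_n)Sx\rmd t.
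\]
The middle term tends to zero as $n\to+\infty$. By~\eqref{wander}, the upper limit of the norm of the sum is at most $2\sqrt{2\tau}\,|\psi-\psi_m|_{L^2}|x|+4c|S(\tau)x|$. Let $m\to+\infty$, and then $\tau\to+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:approx}]
Condition~(b) holds. Indeed, let $w\in\Hs$ and $B^*S(\cdot)w=0$. Averaging in time against $\rme^{-\rmi\omega t}$ shows that $B^*$ annihilates the component of~$w$ in each eigenspace, so $w=0$. In particular, \eqref{sumrule} gives $\|K\Ps\|_2=\|Q\Ps\|_2$.

The hypotheses pass to subsequences. It is therefore enough to show that $K_{T_n}^n\to K$ for each sequence $T_n\to+\infty$. Let $g^n$ be the function~$g_{T_n}$ of the $n$th system.

\medskip\noindent
\emph{Step 1: $g^n\to g_\infty$ in $L^2(\bbR_0)$.}
For $\re s>0$, let $G_n(s)\coloneqq Q_n(s-A_n)^{-1}B_n$. By polarization, each entry of~$G_n$ is a fixed linear combination of the functions
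\[
\pi_{n,l}(s)\coloneqq\bigl((s-A_n)^{-1}x_{n,l},x_{n,l}\bigr),\qquad1\le l\le4MN.
\]
Here the $x_{n,l}$ are the vectors $b+\rmi^kq$, where $b$ is a column of~$B_n$, $q$ is a column of~$Q_n^*$, and $0\le k\le3$. Dissipativity gives $\re\pi_{n,l}\ge0$. Fix $\varepsilon>0$ and put
\[
r_{n,l}\coloneqq\frac{\pi_{n,l}}{1+\varepsilon\pi_{n,l}},\qquad h_n\coloneqq\prod_l\frac1{1+\varepsilon\pi_{n,l}}=\prod_l(1-\varepsilon r_{n,l}).
\]
Then $|\varepsilon r_{n,l}|\le1$ and $|1-\varepsilon r_{n,l}|\le1$. We use the same symbols without~$n$ for the limit system.

Let $S_{n,l}$ be the contraction semigroup generated by $A_n-\varepsilon(\cdot,x_{n,l})x_{n,l}$. By the resolvent identity, $r_{n,l}$ is the Laplace transform of $(S_{n,l}(t)x_{n,l},x_{n,l})$. The energy inequality gives
\begin{equation}\label{energy}
2\varepsilon\int_\tau^\infty|(S_{n,l}(t)x_{n,l},x_{n,l})|^2\rmd t\le|S_{n,l}(\tau)x_{n,l}|^2,\qquad\tau\ge0.
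\end{equation}
By the Dyson series, $S_{n,l}(t)\to S_l(t)$ strongly. No energy is lost on the unitary part of~$S_l$, so that part is orthogonal to~$x_l$. As the resolvent is compact, $S_l(t)x_l\to0$. Thus the upper limit in~$n$ of the tails~\eqref{energy} tends to zero as $\tau\to+\infty$. It follows that $r_{n,l}\to r_l$ in~$\mathbf H^2$.

The entries of $h_nG_n$ are linear combinations of the products $r_{n,l}\prod_{l'\ne l}(1-\varepsilon r_{n,l'})$. All factors are uniformly bounded, so
\[
h_n-h\to0\quad\text{and}\quad h_nG_n\to hG\qquad\text{in }\mathbf H^2.
\]
Moreover, \eqref{energy} with $\tau=0$ gives $|h-1|_{\mathbf H^2}\le c\sqrt\varepsilon$, with $c$ independent of~$\varepsilon$.

Fix $v\in\bbC^M$. By Corollary~\ref{C:limit}, $g_\infty v$ is the signal of the ITH minimizer $u\coloneqq u_\infty^{Bv}$. Hence
\[
\theta\coloneqq Dv+\widehat g_\infty v=\bigl(G(v+\widehat u),\,v+\widehat u\bigr),
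\]
and $|\theta(s)|\le|v|$ by Lemma~\ref{L:allpass}. For the $n$th system, started at~$B_nv$, choose the control $u_n\in L^2$ with $v+\widehat u_n=h_n(v+\widehat u)$. The Laplace transform of its signal is
\[
\bigl(h_nG_n(v+\widehat u),\,h_n(v+\widehat u)-v\bigr).
\]
This converges in~$\mathbf H^2$ to $h\theta-Dv=\widehat g_\infty v+(h-1)\theta$. By optimality of~$g^nv$,
\[
\limsup_{n\to+\infty}|g^nv|_{L^2}\le|g_\infty v|_{L^2}+c\sqrt\varepsilon\,|v|.
\]
Since $\varepsilon$ is arbitrary, the last term can be dropped. By the variation of constants formula, each weak limit point of $g^nv$ is the signal of a trajectory of the limit system from~$Bv$. Its cost is minimal, so it equals~$g_\infty v$. The norms converge as well, and hence $g^nv\to g_\infty v$ strongly.

\medskip\noindent
\emph{Step 2: weak convergence of the gains.}
Let $\gamma_n$ and $\overline\gamma_n$ denote the $\bbC^N$-components of $g^n$ and of~$g_{T_n}$, respectively. (The bar marks the limit system and is not a conjugation.) Fix~$v$ and define the adjoint states
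\[
p_n(t)\coloneqq\int_0^\infty S_n(r)^*Q_n^*\gamma_n(t+r)v\rmd r,\qquad
\overline p_n(t)\coloneqq\int_0^\infty S(r)^*Q^*\overline\gamma_n(t+r)v\rmd r.
\]
By~\eqref{orth} with $u=0$, we have $\overline p_n(t)=\Pi_{T_n-t}y_{T_n}^{Bv}(t)$ for $t\le T_n$, and likewise for~$p_n$. Thus
\[
p_n(0)=(K_{T_n}^n)^*v,\qquad\overline p_n(0)=K_{T_n}^*v,
\]
and $-B_n^*p_n$, $-B^*\overline p_n$ are the optimal controls. By Step~1,
\begin{equation}\label{controls}
B_n^*p_n-B^*\overline p_n\to0\qquad\text{in }L^2(\bbR_0).
\end{equation}

By Lemma~\ref{L:allpass}, the Laplace transform of $\gamma_n(t+\cdot)v$ is bounded on~$\rmi\bbR$ by $|v|+\sqrt t\,|g^nv|_{L^2}$, and similarly for~$\overline\gamma_n$. So $p_n(t)$ and $\overline p_n(t)$ are bounded in~$n$, by Lemma~\ref{L:calc}. Lemma~\ref{L:stable}, applied to each component, gives
\begin{equation}\label{onHa}
(p_n(t)-\overline p_n(t),z)\to0\qquad\text{for all }z\in\Ha,\ t\ge0.
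\end{equation}

From any subsequence we can extract another along which $p_n(k)$ and $\overline p_n(k)$ converge weakly for every integer $k\ge0$. For $t\le k$,
\[
p_n(t)=S_n(k-t)^*p_n(k)+\int_0^{k-t}S_n(r)^*Q_n^*\gamma_n(t+r)v\rmd r,
\]
and likewise for~$\overline p_n$. The two integral terms have the same limit. Hence $p_n(t)-\overline p_n(t)$ has a weak limit~$d(t)$, and $d(t)=S(k-t)^*d(k)$. By~\eqref{onHa}, $d$ takes values in~$\Hs$, where $S$ is unitary. So $d(t)=S(t)d(0)$. By~\eqref{controls}, $B^*d=0$, and (b) yields $d(0)=0$. We conclude that $(K_{T_n}^n)^*\to K^*$ weakly.

\medskip\noindent
\emph{Step 3: convergence in norm.}
Write $(K_{T_n}^n)^*=X_n+X_n'$, where
\[
X_n\coloneqq\int_0^\infty S_n(t)^*\Ps Q^*\gamma_n(t)\rmd t,\qquad
X_n'\coloneqq\int_0^\infty S_n(t)^*(Q_n^*-\Ps Q^*)\gamma_n(t)\rmd t.
\]
We have $Q_n^*-\Ps Q^*\to\Pa Q^*$. Lemma~\ref{L:stable}, for the adjoint semigroups, gives $X_n'-\Pa K_{T_n}^*\to0$. Thus $X_n'\to\Pa K^*$ in norm. By Step~2, $X_n\to\Ps K^*$ weakly. Finally, Lemmas~\ref{L:allpass} and~\ref{L:calc} for the $n$th system give
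\[
\|X_n\|_2\le\|Q\Ps\|_2=\|\Ps K^*\|_2.
\]
Hence $X_n$ converges in norm as well.
\end{proof}

\section{Remarks on the assumptions}\label{S:remarks}

\subsection{The operator~$Q$}
For controllable conservative systems, the Hilbert--Schmidt condition is necessary. In particular, in infinite dimension, penalizing the whole state makes the gains unbounded.

\begin{proposition}
Let $A$ be skew-adjoint with compact resolvent and with no eigenvector in~$\ker B^*$. Let $Q\in\clL(H,Y)$. Then $\sup_T\|K_T\|<+\infty$ if, and only if, $Q$ is Hilbert--Schmidt. In that case $\|K\|_2=\|Q\|_2$.
\end{proposition}

\begin{proof}
Sufficiency and the last claim follow from Theorem~\ref{T:main}. Conversely, the contraction semigroup generated by $A-BB^*$ has no unitary part and its generator has compact resolvent. It is thus strongly stable, and $\fkV_T(z)=o(T)$ for every~$z$. Let $(e_j)$ be an orthonormal basis of eigenvectors of~$A$. With $u=0$ and $\tau=T$, identity~\eqref{dpp} gives
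\[
T|Qe_j|^2=\fkV_T(e_j)+\int_0^T|K_te_j|^2\rmd t.
\]
Sum over $j\le n$, divide by~$T$, and let $T\to+\infty$. We get $\sum_{j\le n}|Qe_j|^2\le M\sup_T\|K_T\|^2$ for every~$n$.
\end{proof}

\subsection{Assumption~\ref{A:sing} cannot be omitted}
One uncontrollable undamped mode can destroy convergence if it is not isolated in the spectrum.

\begin{proposition}\label{P:nonconv}
There is a system with $M=1$, $Y=\bbC$, and a bounded self-adjoint $A\le0$, and there is a state~$e$, such that $u_T^e(0)=-K_Te$ has no limit as $T\to+\infty$.
\end{proposition}

\begin{proof}
Let $a_1>a_2>\dots>0$ be a summable sequence, to be chosen. In $H=\bbC\times\ell^2$ consider
\[
\dot y_0=0,\qquad\dot y_j=-a_jy_j+\sqrt{a_j}\,u,\qquad Qy=y_0+\sum_{j\ge1}(-1)^{j-1}\sqrt{a_j}\,y_j,
\]
and let $e=(1,0)$. By~\eqref{gainS}, $|K_Te|=|\beta_T|$, where $\beta_T$ is the first component of~$\Theta_T(0)$. For fixed~$T$, the number $\beta_T$ depends only on the impulse response
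\[
Q\rme^{tA}B=\sum_{j\ge1}(-1)^{j-1}a_j\rme^{-a_jt},\qquad0\le t\le T,
\]
and it depends continuously on it in the uniform norm.

Suppose that $a_1,\dots,a_n$ have been chosen. Let $\beta_T^n$ correspond to the system with coordinates $y_1,\dots,y_n$ only, which is exponentially stable and observable. Its space~$Z_0$ is spanned by $(\kappa_n,1)$, where $\kappa_n=\sum_{j\le n}(-1)^{j-1}$. By~\eqref{pointwise},
\[
\lim_{T\to+\infty}|\beta_T^n|^2=\frac{\kappa_n^2}{1+\kappa_n^2}=\begin{cases}\frac12,&n\text{ odd},\\0,&n\text{ even}.\end{cases}
\]
Choose $T_n\ge n$ such that $|\beta_{T_n}^n|^2$ is within $\frac1{10}$ of this limit. Then require $\sum_{j>n}a_j$ to be so small that $|\beta_{T_n}|^2$ is within $\frac1{10}$ of~$|\beta_{T_n}^n|^2$. These requirements can be met recursively. They give $|K_{T_n}e|^2\ge\frac3{10}$ for odd~$n$ and $|K_{T_n}e|^2\le\frac2{10}$ for even~$n$.
\end{proof}

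\subsection{The final states}
The bound on $y_T^z(T)$ used in~\cite{Lions}, and discussed in~\cite[sect.~3.2]{Rod}, is not available in our setting. It can fail for a unitary group, even when $\clD=H$. In $H=\ell^2\times\ell^2$, with $y=(\xi,\eta)$, consider
\[
\dot\xi_j=\rmi j\xi_j+j^{-2}u,\qquad\dot\eta_j=\rmi j\eta_j+j^{-1}u,\qquad Qy=\sum_{j\ge1}j^{-2}\xi_j.
\]
Theorem~\ref{T:main} applies, in case~(a). With $w\coloneqq u+Qy$, the energy balance for~$\xi$ gives
\[
\clJ_T(z,u)=|\xi(0)|^2-|\xi(T)|^2+|w|_{L^2(0,T)}^2.
\]
Taking $w=0$ shows that $\fkV_\infty(z)\le|\xi(0)|^2$. Hence $|w|_{L^2(0,T)}\le|\xi(T)|$ along the FTH optimal trajectory.

Let $\xi^0$ be the solution for $w=0$. It tends to zero, since the resolvent is compact and every mode is damped. The difference $\xi-\xi^0$ satisfies $\frac{\mathrm d}{\mathrm dt}|\xi-\xi^0|^2\le\frac12|w|^2$. For the optimal trajectory we obtain
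\[
|\xi(T)|\le|\xi^0(T)|+\tfrac1{\sqrt2}|\xi(T)|,
\]
and so $\xi(T)\to0$ as $T\to+\infty$. Now $|\eta_j-j\xi_j|$ is constant in time. If $\xi_j(0)=j^{-1}$ and $\eta(0)=0$, then $|\eta_j(T)|\to1$ for every~$j$. Therefore $|y_T^z(T)|\to+\infty$.

\subsection{The assumptions of Theorem~\ref{T:approx}}
The condition on undamped modes cannot be dropped. For $H=\bbC$, $A_n=0$, $Q_n=1$, and $B_n=\frac1n$, we have $K_T^n=\tanh(T/n)$. Thus $K^n=1$, while $K=0$.

Nor can the compactness of the resolvent simply be dropped. Let $A$ be skew-adjoint with absolutely continuous spectrum, and let $M=N=1$ and $Q\ne0$. The function $D+\widehat g_\infty$ has norm one almost everywhere on~$\rmi\bbR$. Its second component is bounded, analytic, and not identically zero, so it is nonzero almost everywhere on~$\rmi\bbR$. The first component therefore has modulus less than one almost everywhere. Lemma~\ref{L:calc} with $X=Q$ gives, in the limit, $\|K\|<\|Q\|$. In contrast, every controllable skew-adjoint discretization has $\|K^n\|=\|Q_n\|$, by~\eqref{sumrule}. Hence $K^n\not\to K$.

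\section{Examples}\label{S:examples}

\subsection{A transport equation with infinite cost}\label{sS:transport}
We take transport on the circle with one actuator and one sensor. In Fourier coordinates, $H=\ell^2(\mathbb Z)$ and
\[
\dot y_j=\rmi jy_j+b_ju,\qquad Qy=\sum_jq_jy_j,\qquad b_j=(1+|j|)^{-3},\quad q_j=(1+|j|)^{-1}.
\]
Suppose that $\clJ\coloneqq\clJ_\infty(z,u)$ is finite. Put $z^k\coloneqq y(2\pi k)$ and $u_j^k\coloneqq\int_0^{2\pi}\rme^{-\rmi jt}u(2\pi k+t)\rmd t$. Then $z_j^{k+1}=z_j^k+b_ju_j^k$. On the $k$th period, $Qy$ is the sum of $\sum_jq_jz_j^k\rme^{\rmi jt}$ and a convolution of~$u$ with a bounded kernel. Parseval's identity gives
\[
\sum_{j,k}\bigl(|q_jz_j^k|^2+|u_j^k|^2\bigr)\le c\clJ.
\]
In particular, $z_j^k\to0$ as $k\to+\infty$. Telescoping, $|z_j|^2\le\sum_kb_j|u_j^k|(|z_j^k|+|z_j^{k+1}|)$. We multiply by $q_j/b_j$ and sum over~$j$ to find
\[
\sum_j(1+|j|)^2|z_j|^2\le c\clJ.
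\]
Thus every control has infinite cost unless $z$ lies in the Sobolev space~$W^{1,2}$, a meager subspace of~$H$.

Nevertheless, the FTH optimal controls converge for every $z\in H$, by Corollary~\ref{C:limit}. The gains of the Fourier--Galerkin algebraic Riccati equations converge in norm, by Theorem~\ref{T:approx}. The norms of the Riccati matrices tend to infinity, since a bounded subsequence would give $\clD=H$.

\subsection{An unstable wave equation}
In a bounded domain~$\Omega$, with Dirichlet conditions, consider
\[
\tfrac{\partial^2}{\partial t^2}w=\Delta w+aw+\sum_{j=1}^Mu_j\Phi_j,\qquad a\in L^\infty(\Omega,\bbR),\quad\Phi_j\in L^2(\Omega).
\]
The state space is $H=W_0^{1,2}(\Omega)\times L^2(\Omega)$, and $Q$ is any Hilbert--Schmidt operator. If $-\Delta-a$ is positive definite, the energy is an equivalent norm. Theorem~\ref{T:main} then applies with $F=0$, for arbitrary actuators.

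Otherwise, split $y=(y_1,y_2)$, where $y_1$ collects the finitely many modes on which $-\Delta-a\le0$. Let $(A_i,B_i)$ be the corresponding blocks, so that $A_2$ is skew-adjoint for the energy norm. Suppose that $(A_1,B_1)$ is stabilizable, and take $Fy=F_1y_1$ with $A_1-B_1F_1$ Hurwitz. Put
\[
R\coloneqq-\int_0^\infty\rme^{-tA_2}B_2F_1\rme^{t(A_1-B_1F_1)}\rmd t.
\]
Under the feedback $u=-Fy$, the vector $y_2+Ry_1$ evolves by~$\rme^{tA_2}$. Adding its energy to a quadratic Lyapunov function for~$y_1$, we get an equivalent norm for which Assumption~\ref{A:diss} holds. The gains therefore converge, with no condition on the remaining infinitely many modes.

\subsection{Boundary and point actuators}
Let $A$ generate a contraction semigroup on a space~$H_0$. Let $H$ be the completion of~$H_0$ for the norm $|(\mathbf1-A)^{-1}\cdot|$. The semigroup extends to a unitarily equivalent one on~$H$. An input operator that is unbounded on~$H_0$ but takes values in~$H$ is bounded in this state space. So is a finite-rank~$Q$ whose sensors belong to the domain of~$A^*$. Theorem~\ref{T:main} thus covers such actuators, with $F=0$, whenever the resolvent is compact and the sensors have this regularity.

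\section{Concluding remarks}\label{S:final}
Under Assumptions~\ref{A:diss} and~\ref{A:sing}, the FTH optimal feedbacks converge even if the optimal costs do not. Their limit is a bounded static feedback. It gives the unique agreeable control for every initial state, and the ITH minimizer whenever the cost is finite. Under the hypotheses of Theorem~\ref{T:approx}, it can be computed from dissipative discretizations without added numerical damping.

Lemma~\ref{L:allpass} relies on linearity and time invariance. Our results therefore say nothing about the nonlinear, nonautonomous, or constrained problems in~\cite{Rod}, nor about terminal costs. We also do not claim that the limit feedback stabilizes the state in norm. Finally, Proposition~\ref{P:nonconv} shows that $\Theta_T(\rmi\omega)$ can fail to converge at a single frequency. We do not know whether, under Assumption~\ref{A:diss} alone, it converges at almost every frequency.

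\end{document}
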